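\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{\bf A short proof of the transition density approximation for the von Mises process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar and Laha (2024) gave an explicit approximation to the transition density of the von Mises process. Their main theorem says that its error term vanishes as $t\to0$ and that it tends to the von Mises density as $t\to\infty$. The existing argument rests on a formal expansion for a nonlinear partial differential equation. We prove the theorem by a direct comparison. The exact density and the approximation are each a Gaussian times a power of the von Mises density, up to a factor close to one, so it is enough to compare two variances and two exponents. This gives an explicit bound on the error term at all times, and a relative error $O(t)$ on the whole circle. As an application, we obtain a short proof of uniform consistency and asymptotic normality of the maximum likelihood estimator.
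\end{abstract}

\noindent{\it Keywords:} Circular diffusion, von Mises process, Transition density, Brownian bridge

\section{Introduction}\label{sec:intro}

Among models for a random angle, the von Mises distribution holds the place that the normal distribution holds on the line; see Mardia and Jupp (2000). Kent (1975, 1978) carried the analogy over to continuous time through the diffusion
\begin{equation}\label{sde}
d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+\sigma\,dW_t,\qquad \lambda,\sigma>0 .
\end{equation}
This von Mises process reverts to the direction $\mu$ and is von Mises distributed in equilibrium. Unlike the Ornstein--Uhlenbeck process, it has no known closed-form transition density. Likelihood methods have therefore relied on approximations, such as those of Garc\'ia-Portugu\'es et al.\ (2019).

Majumdar and Laha (2024, Theorem 2.2) proposed an analytical approximation, following Martin et al.\ (2019). Their derivation turns the forward equation into a nonlinear equation for a logarithmic derivative of the density. The Ornstein--Uhlenbeck solution serves as an ansatz, the remainder is expanded in a series, and the first coefficient guides the choice of a free constant. For the claim that the remainder is $o(1)$ they refer to Martin et al., who match the singular terms of a Laurent expansion in time. That calculation is formal, and does not bound the remainder.

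In this article we prove the theorem without the forward equation, the ansatz or the remainder series. We start from the Brownian bridge formula for a transition density, which is classical (Rogers, 1985; Dacunha-Castelle and Florens-Zmirou, 1986) and which we derive in a few lines from Girsanov's theorem and It\^o's formula. The closest rigorous result we know is that of Downes (2009, Corollaries 1 and 2), who used this change of measure to get two-sided bounds and small-time asymptotics for densities on the line. Logarithmic derivatives of heat kernels on manifolds are studied by Malliavin and Stroock (1996) and Neel (2007), with much heavier tools than are needed here. What we add is the observation that the approximation has the same form as the bridge formula, together with the elementary estimates that compare the two before and after wrapping.

Section \ref{sec:circ} gives the bridge formula and the approximation theorem. Section \ref{sec:est} applies them to estimation, and Section \ref{sec:conc} concludes. Proofs are collected in the appendix. Appendices \ref{app:lemma} and \ref{app:main} contain the whole proof of the approximation theorem.

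\section{The von Mises Diffusion}\label{sec:circ}

We write $x$ for the initial position and $y$ for the position at time $t$, and put
\[
\kappa=\frac{2\lambda}{\sigma^2},\qquad s=\sigma^2t,\qquad U(y)=\kappa\cos(y-\mu),\qquad f_e(y)=\frac{e^{U(y)}}{2\pi I_0(\kappa)} .
\]
Here $I_n(\kappa)=\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos y}\cos ny\,dy$, so that $f_e$ is the von Mises density. Let $f_t(x,y)$ be the transition density of (\ref{sde}) on the real line. The transition density on the circle is
\[
p_t(x,y)=\sum_{k\in\mathbb Z}f_t(x,y+2\pi k).
\]
We use the classical bridge formula in the following form.

\begin{lemma}\label{lem:bridge}
Let $m=\kappa/4+\kappa^2/8$. For all $t>0$ and $x,y\in\mathbb R$,
\begin{equation}\label{exact}
f_t(x,y)=\frac1{\sqrt{2\pi s}}\exp\left(-\frac{(y-x)^2}{2s}+\frac{U(y)-U(x)}2\right)R_t(x,y),
\end{equation}
where $R_t$ is positive and symmetric, $|\log R_t|\le ms$ and $|\partial_y\log R_t|\le ms/2$.
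\end{lemma}
\begin{proof}
Given in Appendix \ref{app:lemma}.
\end{proof}

\subsection{Approximation of the transition density}

Let $\gamma=\kappa I_1(\kappa)/I_0(\kappa)>0$ and $q=\exp(-\gamma\sigma^2t)$, and set
\[
f^*_t(x,y)=\exp\left(-\frac{\gamma\sqrt q\,(y-x)^2}{2(1-q)}\right)
\bigl(2\pi I_0(\kappa)\bigr)^{-\frac{1-\sqrt q}{1+\sqrt q}}
\exp\left(\frac{U(y)-\sqrt q\,U(x)}{1+\sqrt q}\right).
\]
The approximation of Majumdar and Laha is
\[
p^*_t(x,y)\propto\sum_{k\in\mathbb Z}f^*_t(x,y+2\pi k),
\]
normalized to be a probability density in $y$ on the circle. The error term in their theorem is identified in their proof. It is the difference $h-h^*$ of two logarithmic derivatives, taken before wrapping:
\[
h=-\partial_y\log\frac{f_t(x,y)}{f_e(y)},\qquad
h^*=-\partial_y\log\frac{f^*_t(x,y)}{f_e(y)}=\frac{\gamma\sqrt q\,(y-x)}{1-q}+\frac{\sqrt q\,U'(y)}{1+\sqrt q}.
\]
Their theorem is thus contained in parts (i) and (iii) below. Part (ii) shows that the error in the density itself is also $o(1)$.

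\begin{theorem}\label{thm:main}
The approximation has the following properties.
\begin{enumerate}[(i)]
\item For all $t>0$ and $x,y\in\mathbb R$,
\[
|h-h^*|\le\sigma^2t\left(\frac{\gamma^2|y-x|}{24}+\frac{\gamma\kappa}8+\frac m2\right).
\]
\item As $t\to0$, we have $p^*_t/p_t=1+O(t)$ and $p^*_t-p_t=O(\sqrt t)$.
\item As $t\to\infty$, we have $p^*_t(x,y)=f_e(y)+O(\sqrt q)$, and $p_t(x,y)=f_e(y)+O(e^{-ct})$ for some $c>0$.
\end{enumerate}
The constants in (ii) and (iii) are uniform in $x,y,\mu$, and in $(\lambda,\sigma)$ on compact subsets of $(0,\infty)^2$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

The idea is that, as a function of $y$,
\begin{equation}\label{approx}
f^*_t(x,y)\propto\exp\left(-\frac{(y-x)^2}{2v}+aU(y)\right),\qquad
v=\frac{1-q}{\gamma\sqrt q},\qquad a=\frac1{1+\sqrt q}.
\end{equation}
This is (\ref{exact}) with $R_t$ dropped, $1/s$ changed to $1/v$, and the coefficient $1/2$ of $U(y)$ changed to $a$. Each of the three changes is of size $O(s)$.

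The proof works for every $\gamma>0$, in agreement with the remark of Martin et al.\ (2019) that the leading small-time terms do not determine this constant. Part (ii) also shows that the Hellinger distance between $p^*_t$ and $p_t$, which Majumdar and Laha examined numerically, is $O(t)$.

\subsection{The error term after wrapping}

One may ask whether the logarithmic derivatives of the wrapped densities also agree as $t\to0$. They do, except at the point opposite $x$, where the two routes around the circle compete. This complement is not used elsewhere in the article.

\begin{prop}\label{prop:wrap}
Fix $0<\eta<\pi$. As $t\to0$, $\partial_y\log(p_t/p^*_t)=O(t)$ uniformly for $|y-x|\le\pi-\eta$. At $y=x+\pi$ this derivative tends to $\frac\kappa2\sin(x-\mu)$.
\end{prop}
\begin{proof}
Given in Appendix \ref{app:wrap}.
\end{proof}

\section{Estimation of the von Mises Diffusion}\label{sec:est}

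Suppose that the process is observed continuously on $[0,T]$. The quadratic variation $[\theta]_T=\sigma^2T$ then gives $\sigma$ exactly. We estimate $(\lambda,\mu)$ by maximizing the likelihood, conditional on $\theta_0$, over an open set $\Theta\subset(0,\infty)\times\mathbb S^1$. The estimator is defined arbitrarily if no maximizer exists. Differences of angles are taken in $(-\pi,\pi]$.

In the revised version of their paper, Majumdar and Laha treat consistency through uniform convergence of the likelihood, and normality through the local asymptotic normality theory in Kutoyants (2004). Neither tool is needed. The drift is linear in $\beta=\lambda(\cos\mu,\sin\mu)^\top$, the analogue of the canonical parameter of the von Mises family. As is well known for drifts linear in the parameter (Basawa and Prakasa Rao, 1980), the log-likelihood is then exactly quadratic. Theorem \ref{thm:main}(iii) supplies the required ergodicity.

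\begin{theorem}\label{thm:mle}
Let $K$ be a compact subset of $\Theta\times(0,\infty)$ and let $\varepsilon>0$. As $T\to\infty$, uniformly for $(\lambda,\mu,\sigma)\in K$,
\[
\mathbb P\bigl(|\hat\lambda-\lambda|+|\hat\mu-\mu|>\varepsilon\bigr)=O(1/T),
\]
and $\sqrt T(\hat\lambda-\lambda,\hat\mu-\mu)$ converges in distribution to a pair of independent centred normal variables with variances
\[
\frac{2\sigma^2I_0(\kappa)}{I_0(\kappa)-I_2(\kappa)}
\qquad\text{and}\qquad
\frac{2\sigma^2I_0(\kappa)}{\lambda^2\bigl(I_0(\kappa)+I_2(\kappa)\bigr)} .
\]
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:mle}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have proved the approximation theorem of Majumdar and Laha by placing their formula beside the Brownian bridge formula. For small $t$ the two have nearly the same variance and the same power of $f_e$. For large $t$ the wrapped Gaussian in the approximation becomes flat and the power tends to one. The comparison gives rates in both limits. It does not determine which $\gamma$ is most accurate at intermediate times.

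\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Basawa, I. V., \& Prakasa Rao, B. L. S. (1980). \emph{Statistical inference for stochastic processes}. Academic Press.
\item Dacunha-Castelle, D., \& Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics, 19}, 263--284.
\item Downes, A. N. (2009). Bounds for the transition density of time-homogeneous diffusion processes. \emph{Statistics \& Probability Letters, 79}. arXiv:0807.4586.
\item Garc\'ia-Portugu\'es, E., S{\o}rensen, M., Mardia, K. V., \& Hamelryck, T. (2019). Langevin diffusions on the torus: Estimation and applications. \emph{Statistics and Computing, 29}, 1--22.
\item Karatzas, I., \& Shreve, S. E. (1991). \emph{Brownian motion and stochastic calculus} (2nd ed.). Springer.
\item Kent, J. T. (1975). Discussion of Professor Mardia's paper. \emph{Journal of the Royal Statistical Society, Series B, 37}, 371--393.
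\item Kent, J. T. (1978). Time-reversible diffusions. \emph{Advances in Applied Probability, 10}, 819--835.
\item Kutoyants, Y. A. (2004). \emph{Statistical inference for ergodic diffusion processes}. Springer.
\item Majumdar, S., \& Laha, A. K. (2024). Diffusion on the circle and a stochastic correlation model. arXiv:2412.06343.
\item Malliavin, P., \& Stroock, D. W. (1996). Short time behavior of the heat kernel and its logarithmic derivatives. \emph{Journal of Differential Geometry, 44}, 550--570.
\item Mardia, K. V., \& Jupp, P. E. (2000). \emph{Directional statistics}. Wiley.
\item Martin, R. J., Craster, R. V., Pannier, A., \& Kearney, M. J. (2019). Analytical approximation to the multidimensional Fokker--Planck equation with steady state. \emph{Journal of Physics A, 52}, 085002.
\item Neel, R. (2007). The small-time asymptotics of the heat kernel at the cut locus. \emph{Communications in Analysis and Geometry, 15}, 845--890.
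\item Rogers, L. C. G. (1985). Smooth transition densities for one-dimensional diffusions. \emph{Bulletin of the London Mathematical Society, 17}, 157--161.
\end{list}}

\appendix

\section{Proof of Lemma \ref{lem:bridge}}\label{app:lemma}

We use Girsanov's theorem in the following form (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). If $b$ is bounded and Lipschitz, the law on $[0,s]$ of the solution of $dX_r=b(X_r)\,dr+dB_r$, $X_0=x$, has density
\[
\exp\left(\int_0^sb(Z_r)\,dZ_r-\frac12\int_0^sb(Z_r)^2\,dr\right)
\]
with respect to the law of a Brownian motion $Z$ started at $x$. The process $X_r=\theta_{r/\sigma^2}$ has $b=U'/2$. By It\^o's formula for $U(Z)$, the density equals
\[
\exp\left(\frac{U(Z_s)-U(x)}2-\int_0^sV(Z_r)\,dr\right),\qquad V=\frac{U''}4+\frac{(U')^2}8 .
\]
Write $Z_{su}=(1-u)x+uZ_s+\sqrt s\,\xi_u$ for $0\le u\le1$. Then $\xi$ is a standard Brownian bridge independent of $Z_s$, and conditioning on $Z_s=y$ gives (\ref{exact}) with
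\begin{equation}\label{R}
R_t(x,y)=\mathbb E\exp\left(-s\int_0^1V\bigl((1-u)x+uy+\sqrt s\,\xi_u\bigr)\,du\right).
\end{equation}
Since $V(y)=-\frac\kappa4\cos(y-\mu)+\frac{\kappa^2}8\sin^2(y-\mu)$, both $|V|$ and $|V'|$ are at most $m$. So the exponent in (\ref{R}) is bounded in absolute value by $ms$, and its $y$-derivative by $ms/2$. The first bound gives $|\log R_t|\le ms$. The second allows differentiation under the expectation and gives $|\partial_yR_t|\le(ms/2)R_t$. Finally, $R_t$ is symmetric because $(\xi_{1-u})$ has the same law as $(\xi_u)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

With $w=\gamma s/2$, the constants in (\ref{approx}) are $v=s\,(\sinh w)/w$ and $a=\frac12+\frac12\tanh(w/2)$. Comparing power series shows that $0\le\sinh w-w\le\frac{w^2}6\sinh w$. Together with $\tanh(w/2)\le w/2$, this gives
\begin{equation}\label{scalars}
0\le\delta:=\frac1s-\frac1v\le\frac{\gamma^2s}{24},\qquad 0\le a-\frac12\le\frac{\gamma s}8 .
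\end{equation}

\paragraph{Part (i).} By (\ref{exact}) and (\ref{approx}),
\[
h-h^*=\partial_y\log\frac{f^*_t}{f_t}=\delta\,(y-x)+\Bigl(a-\frac12\Bigr)U'(y)-\partial_y\log R_t .
\]
Now apply (\ref{scalars}), the bound $|U'|\le\kappa$, and Lemma \ref{lem:bridge}.

\paragraph{Part (ii).} By periodicity we may take $z=y-x\in[-\pi,\pi]$. Put $z_k=z+2\pi k$, so that $|z_k|\ge|z|$, and let $G_r=\sum_ke^{-z_k^2/(2r)}$. Wrapping (\ref{exact}) and (\ref{approx}) gives
\begin{equation}\label{wrapped}
p_t=D\,G_s\,e^{U(y)/2}\,(1+O(s)),\qquad p^*_t\propto G_v\,e^{aU(y)},
\end{equation}
where $D=(2\pi s)^{-1/2}e^{-U(x)/2}$ does not depend on $y$. Let $t$ be so small that $v\le1$. Using $1-e^{-u}\le u$ and $G_v\ge e^{-z^2/(2v)}$, we get
\[
0\le\frac{G_v-G_s}{G_v}
\le\frac\delta2\sum_kz_k^2\,e^{-(z_k^2-z^2)/(2v)}
\le\frac\delta2\sum_kz_k^2\,e^{(\pi^2-z_k^2)/2}=O(s).
\]
Also $e^{aU}=e^{U/2}(1+O(s))$ by (\ref{scalars}). Hence $D\,G_v\,e^{aU(y)}=p_t\,(1+O(s))$ uniformly. The integral of this function over the circle is $1+O(s)$, because $p_t$ is a probability density. Dividing by that integral gives $p^*_t=p_t\,(1+O(s))$. Since $G_s\le G_1$ is bounded, $p_t=O(s^{-1/2})$, and so $p^*_t-p_t=O(\sqrt s)$.

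\paragraph{Part (iii).} As $t\to\infty$, both $1/v$ and $1-a$ are $O(\sqrt q)$. The Fourier series of the wrapped normal density gives
\[
\sqrt{2\pi/v}\;G_v=1+2\sum_{n\ge1}e^{-n^2v/2}\cos nz=1+O(1/v).
\]
The second relation in (\ref{wrapped}) holds for all $t$. It yields $p^*_t\propto f_e\,(1+O(\sqrt q))$, and normalizing proves the claim for $p^*_t$.

For the exact density we use Doeblin's argument. By Lemma \ref{lem:bridge}, $f_e(x)f_t(x,y)$ is symmetric, and it is unchanged when $x$ and $y$ are both shifted by $2\pi$. So $f_e(x)p_t(x,y)$ is symmetric and $f_e$ is invariant. The lemma also bounds $p_1$ above and away from zero, uniformly on compact parameter sets. We can therefore write $p_1(x,y)=\alpha f_e(y)+(1-\alpha)\rho(x,y)$, where $0<\alpha\le\frac12$ and $\rho$ is a bounded transition density that preserves $f_e$. Its $n$-step density satisfies $\rho_n\le\sup\rho$, and induction gives
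\[
p_n-f_e=(1-\alpha)^n(\rho_n-f_e)=O\bigl((1-\alpha)^n\bigr).
\]
For $n=\lfloor t\rfloor$, $p_t(x,y)$ is an average of $p_n(x',y)$ over $x'$, so the same bound holds for $p_t-f_e$. \qed

\section{Proof of Proposition \ref{prop:wrap}}\label{app:wrap}

Keep the notation of Appendix \ref{app:main}. By Lemma \ref{lem:bridge}, the wrapped sums may be differentiated term by term. Together with (\ref{scalars}), this gives
\begin{equation}\label{means}
\partial_y\log\frac{p_t}{p^*_t}=\frac{\bar z^*}v-\frac{\bar z}s+O(s),
\end{equation}
where $\bar z$ and $\bar z^*$ are the averages of the $z_k$ with weights $e^{-z_k^2/(2s)}R_t(x,x+z_k)$ and $e^{-z_k^2/(2v)}$ respectively.

If $|z|\le\pi-\eta$, then $z_k^2-z^2\ge4\pi\eta k^2$. Both averages then equal $z$ up to an error exponentially small in $1/s$, and (\ref{means}) is $-\delta z+O(s)=O(s)$.

If $z=\pi$, then $z_k^2-z^2=4\pi^2k(k+1)$, so only $k=0$ and $k=-1$ matter. Up to exponentially small errors, $\bar z^*=0$ and $\bar z=\pi(R_+-R_-)/(R_++R_-)$, where $R_\pm=R_t(x,x\pm\pi)$. As $V$ is bounded and Lipschitz, (\ref{R}) gives
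\[
R_\pm=1-s\int_0^1V(x\pm\pi u)\,du+O(s^{3/2})
=1-s\left(\frac{\kappa^2}{16}\pm\frac\kappa{2\pi}\sin(x-\mu)\right)+O(s^{3/2}).
\]
Hence $-\bar z/s\to\frac\kappa2\sin(x-\mu)$. \qed

\section{Proof of Theorem \ref{thm:mle}}\label{app:mle}

All constants below are uniform on $K$. The drift is $\beta^\top\psi(\theta)$ with $\psi(\theta)=(-\sin\theta,\cos\theta)^\top$. Put
\[
J_T=\frac1T\int_0^T\psi(\theta_t)\psi(\theta_t)^\top dt,\qquad
M_T=\frac1{\sqrt T}\int_0^T\psi(\theta_t)\,dW_t,\qquad
J=\int_0^{2\pi}\psi\psi^\top f_e\,dy .
\]
By Girsanov's theorem, the log-likelihood satisfies, at the true value $\beta$ and for every $d\in\mathbb R^2$,
\begin{equation}\label{quad}
L_T(\beta+d)-L_T(\beta)=\frac{\sqrt T}\sigma\,d^\top M_T-\frac T{2\sigma^2}\,d^\top J_Td .
\end{equation}
In the orthonormal basis $n_1=(\cos\mu,\sin\mu)^\top$, $n_2=(-\sin\mu,\cos\mu)^\top$, the vector $\psi(\theta)$ has coordinates $(-\sin(\theta-\mu),\cos(\theta-\mu))$. So $J$ is diagonal in this basis, with the positive entries $(I_0-I_2)/(2I_0)$ and $(I_0+I_2)/(2I_0)$.

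Let $g$ be an entry of $\psi\psi^\top-J$. It is bounded and has mean zero under $f_e$. The Markov property and Theorem \ref{thm:main}(iii) give $|\mathbb E\,g(\theta_t)g(\theta_{t'})|\le Ce^{-c|t-t'|}$. Integrating in $t$ and $t'$,
\begin{equation}\label{lln}
\mathbb E\|J_T-J\|^2=O(1/T).
\end{equation}
Thus, for some $j>0$, the least eigenvalue of $J_T$ exceeds $j$ with probability $1-O(1/T)$. On this event, every $d$ that makes (\ref{quad}) nonnegative satisfies $|d|\le2\sigma|M_T|/(j\sqrt T)$. Since $\mathbb E|M_T|^2=1$, all such $d$ lie in any prescribed neighbourhood of $0$ with probability $1-O(1/T)$. The map from $\beta$ to its polar coordinates $(\lambda,\mu)$ is smooth away from $0$. So, with probability $1-O(1/T)$, the unconstrained maximizer of (\ref{quad}) corresponds to a point of $\Theta$ within $\varepsilon$ of the true value. This proves consistency, and on the same event
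\[
\sqrt T(\hat\beta-\beta)=\sigma J_T^{-1}M_T .
\]
(The bound on $d$ also proves consistency of a maximizer over any compact set containing the true value.)

For $\zeta\in\mathbb R^2$, the variable $\exp(i\zeta^\top M_T+\frac12\zeta^\top J_T\zeta)$ is the final value of a bounded exponential martingale, so it has mean one. Since $\|J_T\|,\|J\|\le1$, (\ref{lln}) gives
\[
\left|e^{\zeta^\top J\zeta/2}\,\mathbb Ee^{i\zeta^\top M_T}-1\right|
\le\mathbb E\left|e^{\zeta^\top J\zeta/2}-e^{\zeta^\top J_T\zeta/2}\right|=O(T^{-1/2}).
\]
Take any sequence $T\to\infty$ and any convergent sequence of parameters in $K$. Along it, $M_T\xrightarrow{d}N(0,J)$, and hence $\sqrt T(\hat\beta-\beta)\xrightarrow{d}N(0,\sigma^2J^{-1})$, with $J$ and $\sigma$ evaluated at the limit. The polar coordinate map has differential $d\mapsto(n_1^\top d,\,n_2^\top d/\lambda)$, so the delta method gives the stated limit law. The convergence is uniform because the sequences were arbitrary, $K$ is compact, and the limit law is continuous in the parameters. \qed

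\end{document}
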